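\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{How much convexity does the penalty method need\\ in optimal control with time delays?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far convexity can be weakened in the penalty convergence theorem of Benharrat and Torres for the system $\dot x(t)=Ax(t-\tau_1)+Bu(t)$ with running cost $l(x(t),\dot x(t-\tau_2),u(t))$, $0<\tau_2<\tau_1$. We take $(A,B)$ controllable, $B$ injective, and $l$ of class $C^2$ and quadratically coercive in $u$. Convergence is required on every horizon, for all boundary data, and after adding any nonnegative continuous state cost and any term linear in the control. If there is one control, $A$ is invertible and $\tau_1/\tau_2$ is not an integer, the exact condition is convexity along the control directions up to one telescoping quadratic term. In every other case, for any fixed rational $A$ and $B$, convergence is undecidable, already for rational polynomial costs of bounded degree.
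\end{abstract}


\section{Introduction}

Penalizing the dynamics is an old way to solve optimal control problems \cite{Bal}. Benharrat and Torres \cite{BT} apply it to problems in which the state and its derivative carry different delays: the system is $\dot x(t)=Ax(t-\tau_1)+Bu(t)$, and the running cost depends on $x(t)$, $\dot x(t-\tau_2)$ and $u(t)$. Their convergence theorem assumes that the cost is convex in the last two arguments. This is more than is needed. Each value of the control enters the cost twice, once directly and once, $\tau_2$ later, through the derivative, so convexity at one instant can pay for concavity at another.

Here we find how far the hypothesis can be weakened, for controllable systems with injective $B$ and for autonomous, quadratically coercive $C^2$ costs. Like convexity itself, a replacement should not depend on the horizon, on the boundary data, or on added terms of lower order. In this sense we give the exact replacement when there is one control, $A$ is invertible, and $\tau_1/\tau_2$ is not an integer. We then prove, for rational $A$ and $B$, that if any one of these three conditions fails, no algorithm recognizes the polynomial costs for which the method converges. Thus, for the scalar system $\dot x(t)=x(t-\tau_1)+u(t)$, there is an explicit test when $\tau_1=\frac52\tau_2$ or $\tau_1=\sqrt2\,\tau_2$, and there can be none when $\tau_1=2\tau_2$. The same statements hold for the existence of optimal controls and for weak lower semicontinuity on all horizons.

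Lower semicontinuity with deviating arguments was studied in \cite{DS}, and the relaxation of delayed controls in \cite{RV}. Whether a convex sum of overlapping terms can be rewritten with convex terms is the subject of \cite{GT}. Convexity of a single polynomial is decidable \cite{Tar}, although NP-hard \cite{AOPT}. Undecidability is known for products of matrices \cite{BTs} and for piecewise rational maps of the line \cite{KPS}; from the last paper we borrow a way of storing two counters in one real number. We know of no earlier undecidability result for the convexity or lower semicontinuity of delayed functionals.

The paper has two parts. Section~\ref{sec:conv} reduces convergence on a fixed horizon to a finite-dimensional condition, by standard arguments, and gives the exact hypothesis in the favourable case (Theorem~\ref{thm:kappa}). Section~\ref{sec:und} constructs the examples and proves the main result (Theorem~\ref{thm:main}). Conclusions are drawn in Section~\ref{sec:conc}.


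\section{Convexity with time delays}
\label{sec:conv}

Fix $0<\tau_2<\tau_1$ and matrices $A\in\R^{N\times N}$, $B\in\R^{N\times m}$, and put $r=\tau_1/\tau_2$. For a horizon $T>\tau_1$, problem $(P)$ is to minimize
\[
J(x,u)=\int_0^T\Big(l\big(x(t),\dot x(t-\tau_2),u(t)\big)+w_0(t,x(t))+w_1(t)\cdot u(t)\Big)\,dt
\]
over $x\in H^1([-\tau_1,T],\R^N)$ and $u\in L^2([0,T],\R^m)$, subject to
\begin{gather}
\dot x(t)=Ax(t-\tau_1)+Bu(t)\quad\text{a.e. in }[0,T],\label{eq:dyn}\\
x=\theta\ \text{ on }[-\tau_1,0],\qquad x(T)=\alpha.\label{eq:bc}
\end{gather}
The \emph{data} of $(P)$ are a Lipschitz history $\theta$, a point $\alpha\in\R^N$, a continuous function $w_0\ge0$, and a function $w_1\in L^\infty$. The terms $w_0$ and $w_1$ do not affect the convexity hypothesis $(H_4)$ of \cite{BT}. Two assumptions are in force throughout:
\begin{itemize}
\item[$(A_1)$] $\rank B=m\ge1$ and $\rank[B,AB,\dots,A^{N-1}B]=N$;
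\item[$(A_2)$] $l$ is of class $C^2$, and $l(a,p,u)\ge\rho|u|^2-\rho'$ for some $\rho,\rho'>0$.
\end{itemize}
A function satisfying $(A_2)$ is called a \emph{cost}. As printed, hypotheses $(H_2)$ and $(H_3)$ of \cite{BT} ask $l$ to be both bounded and coercive in $u$. We use $(A_2)$ in their place, since it gives the $L^2$ bound on the controls that the proof in \cite{BT} needs.

Given positive numbers $c_j\to\infty$, the penalized problems are to minimize
\[
J_j(x,u)=J(x,u)+\frac{c_j}{2}\int_0^T|\phi(t)|^2\,dt,\qquad
\phi(t)=\dot x(t)-Ax(t-\tau_1)-Bu(t),
\]
subject to \eqref{eq:bc} only. We do not assume that these infima are attained.

\begin{definition}[Convergence of the penalty method]
\label{def:conv}
The method \emph{converges for $l$ on the horizon $T$} if the following holds for all data for which $(P)$ has a finite value, and for all $c_j\to\infty$. Every sequence $(x_j,u_j)$ satisfying \eqref{eq:bc} and $J_j(x_j,u_j)-\inf J_j\to0$ has a subsequence along which $x_j\to x$ uniformly and $(\dot x_j,u_j)\rightharpoonup(\dot x,u)$ in $L^2$, where $(x,u)$ solves $(P)$.
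\end{definition}

The next definition describes the values that the arguments of $l$ can take at instants $\tau_2$ apart.

\begin{definition}[Chains]
Points $z_k=(a_k,p_k,u_k)\in\R^N\times\R^N\times\R^m$, $1\le k\le n$, form a \emph{chain} if there are $u_0\in\R^m$ and $\bar a_0,\dots,\bar a_{n-1}\in\R^N$ such that, for $0\le k<n$,
\begin{equation}
\label{eq:chain}
p_{k+1}=A\bar a_k+Bu_k,\qquad\text{and}\qquad
\bar a_k=a_{k-r}\ \text{ if $r\in\N$ and $k>r$.}
\end{equation}
\end{definition}

By $(A_1)$ the ranges of $A$ and $B$ together span $\R^N$, so $p_1$ is unrestricted. For $z=(a,p,u)$ and $\xi,\eta\in\R^m$ put
\[
H_z(\xi,\eta)=\frac{d^2}{d\varepsilon^2}\Big|_{\varepsilon=0}l(a,p+\varepsilon B\xi,u+\varepsilon\eta).
\]
We say that $l$ satisfies $(C_n)$ if
\begin{equation}
\label{eq:C}
\sum_{k=1}^nH_{z_k}(\xi_{k-1},\xi_k)\ge0\qquad\text{whenever }\xi_0=0
\end{equation}
holds for every chain of length $n$. Condition $(C_{n+1})$ implies $(C_n)$. Indeed, a chain can be prolonged to the left by the point $(a_0,0,u_0)$, where $a_0=\bar a_r$ if $r\in\N$ and $r<n$, and $a_0=0$ otherwise, and the new point can be given the variation $0$.

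\begin{lemma}
\label{lem:interp}
At finitely many distinct instants $t_i\in\R$, the values $x(t_i)$ and $u(t_i)$ of a $C^\infty$ solution of $\dot x(t)=Ax(t-\tau_1)+Bu(t)$ on $\R$ can be prescribed arbitrarily.
\end{lemma}

\begin{proof}
Let $G(t)=\sum_{j\ge0}A^j(t-j\tau_1)_+^j/j!$, where $t_+^0$ is the Heaviside function. For $u\in C_c^\infty(\R,\R^m)$, the convolution $x=G*Bu$ is a smooth solution. Suppose that $\sum_i(e_i\cdot x(t_i)+f_i\cdot u(t_i))=0$ for all such $u$. Then the locally bounded function $t\mapsto\sum_ie_i^*G(t_i-t)B$ equals the measure $-\sum_if_i^*\delta_{t_i}$, so both vanish. The function is piecewise polynomial, and the jump of its $j$th derivative at $t_i-j\tau_1$ is $\pm e_i^*A^jB$. Hence $e_i^*A^jB=0$ for all $j$, and $e_i=0$ by $(A_1)$. The linear map $u\mapsto(x(t_i),u(t_i))_i$ is therefore onto.
\end{proof}

The proof of the next result stacks the delayed controls into one vector, as in \cite{RV}. It turns a failure of convexity into nonexistence by adding a lower-order term, as in \cite{BM}.

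\begin{proposition}
\label{prop:equiv}
Assume $(A_1)$ and $(A_2)$. Let $T>\tau_1$ and $n=\lceil T/\tau_2\rceil$. The following are equivalent:
\begin{enumerate}
\item[(a)] $l$ satisfies $(C_n)$;
\item[(b)] the penalty method converges for $l$ on the horizon $T$;
\item[(c)] for each history $\theta$, the integral $\int_0^Tl\,dt$ is lower semicontinuous along sequences of solutions of \eqref{eq:dyn} whose controls converge weakly in $L^2$;
\item[(d)] $(P)$ has a solution for all data for which its value is finite.
\end{enumerate}
\end{proposition}

\begin{proof}
For $s\in(0,\tau_2)$ let $t_k=s+(k-1)\tau_2$, and let $n(s)\in\{n-1,n\}$ be the largest $k$ with $t_k<T$. Given a pair $(x,u)$ with history $\theta$, collect the values $a_k=x(t_k)$ and $\bar a_k=x(t_k-\tau_1)$, $1\le k\le n(s)$, in a vector $X(s)$. Likewise collect $u_k=u(t_k)$ in $U(s)$ and $\phi_k=\phi(t_k)$ in $\Phi(s)$. Then $\int_0^Tl\,dt=\int_0^{\tau_2}F(s,X(s),\Phi(s),U(s))\,ds$, where
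\[
F(s,X,\Phi,U)=l\big(a_1,\dot\theta(s-\tau_2),u_1\big)
+\sum_{k=2}^{n(s)}l\big(a_k,A\bar a_{k-1}+Bu_{k-1}+\phi_{k-1},u_k\big).
\]
For every $U$, the arguments of $l$ in $F(s,X(s),0,U)$ form a chain, and the Hessian with respect to $U$ is the sum in \eqref{eq:C}. Below, the at most two intervals on which $n(s)$ is constant are treated separately.

\emph{(a) implies (b) and (c).} Let $(x_j,u_j)$ have history $\theta$, with $x_j\to x$ uniformly, $u_j\rightharpoonup u$ in $L^2$ and $\phi_j\to0$ in $L^2$. The integrand $F$ is Carath\'eodory and bounded below, and $(X_j,\Phi_j)$ converges in measure. The semicontinuity theorem for Young measures \cite[Section~3]{Mul} gives probability measures $\nu_s$ with barycentres $U(s)$ such that
\[
\liminf_j\int_0^{\tau_2}F(s,X_j,\Phi_j,U_j)\,ds\ge\int_0^{\tau_2}\!\!\int F(s,X(s),0,V)\,d\nu_s(V)\,ds.
\]
By (a), $F(s,X(s),0,\cdot)$ is convex. Jensen's inequality now gives (c). It also gives $J(x,u)\le\liminf J(x_j,u_j)$, because the terms with $w_0$ and $w_1$ converge.

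A sequence as in Definition~\ref{def:conv} satisfies $J_j(x_j,u_j)\le\inf(P)+o(1)$. By $(A_2)$, $u_j$ is bounded and $\phi_j\to0$ in $L^2$. Integration over successive intervals of length $\tau_1$ shows that $x_j$ is bounded in $H^1$. A subsequence thus converges in the required sense to a pair satisfying \eqref{eq:dyn}--\eqref{eq:bc}, and this pair is optimal by the inequality just proved.

\emph{(b) implies (d)} because each $\inf J_j$ is finite, and \emph{(c) implies (d)} by the direct method.

\emph{(d) implies (a).} Suppose that \eqref{eq:C} fails for a chain of length $n$. Take $0<s_0<T-(n-1)\tau_2$ and the corresponding instants $t_0,\dots,t_n$. Lemma~\ref{lem:interp} gives a smooth solution $(\bar x,\bar u)$ with
\[
\bar x(t_k)=a_k\ \ (1\le k\le n),\qquad
\bar x(t_k-\tau_1)=\bar a_k\ \ (0\le k<n),\qquad
\bar u(t_k)=u_k\ \ (0\le k\le n).
\]
Where two instants coincide, the prescriptions agree by \eqref{eq:chain}. Take $\theta$ and $\alpha$ from $\bar x$, and let $f(s,U)=F(s,\bar X(s),0,U)$. For $s$ near $s_0$, the Hessian of $f(s,\cdot)$ at $\bar U(s)$ has a negative direction.

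Let $f^{**}$ be the convex envelope of $f$ in $U$. It is measurable in $s$ and bounded on bounded sets. Since $f(s,\cdot)$ is continuous and superlinear, there is a finite convex combination, with positive weights, such that
\begin{equation}
\label{eq:comb}
\bar U(s)=\sum\lambda_iV_i,\qquad f^{**}(s,\bar U(s))=\sum\lambda_if(s,V_i).
\end{equation}
If $P(s)$ is a subgradient of $f^{**}(s,\cdot)$ at $\bar U(s)$, then each $V_i$ attains
\[
g(s):=\min_U\big(f(s,U)-P(s)\cdot U\big)=f^{**}(s,\bar U(s))-P(s)\cdot\bar U(s).
\]
Hence $P(s)=\nabla_Uf(s,V_1)$ is unique, so $P(s)=\nabla_Uf^{**}(s,\bar U(s))$ is measurable and bounded. By $(A_2)$ there is $R$ such that $F(s,X,0,U)-P(s)\cdot U>\sup g$ for all $s$, $X$ and $|U|>R$. In particular $|V_i|\le R$. For a large $\Lambda$,
\begin{equation}
\label{eq:calib}
F(s,X,0,U)-P(s)\cdot U\ge g(s)-\Lambda|X-\bar X(s)|\qquad\text{for all }s,X,U.
\end{equation}
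This is clear if $|U|>R$. It holds if $|X-\bar X(s)|\ge1$ because the left side is bounded below. On the remaining bounded set it follows from the mean value theorem.

Choose $w_1(s+(k-1)\tau_2)=-P_k(s)$ and $w_0(t,a)=(2\Lambda+1)|a-\bar x(t)|$. Since $\int_0^{\tau_2}|X-\bar X|\le2\int_0^T|x-\bar x|$, inequality \eqref{eq:calib} gives, for every admissible pair,
\begin{equation}
\label{eq:lower}
J(x,u)\ge\int_0^{\tau_2}g\,ds+\int_0^T|x-\bar x|\,dt.
\end{equation}

The value of $(P)$ is exactly $\int g$. To see this, cut $(0,\tau_2)$ into intervals of length at most $1/j$ on which $n(s)$ is constant. In each of them pick a point at which $f^{**}(s,\bar U(s))$ does not exceed its mean over the interval. With \eqref{eq:comb} taken at that point, give $U$ the value $V_i$ on a fraction $\lambda_i$ of the interval. The resulting controls $u_j$ are uniformly bounded and converge weakly to $\bar u$, and
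\[
\limsup_j\int_0^{\tau_2}f(s,U_j(s))\,ds\le\int_0^{\tau_2}f^{**}(s,\bar U(s))\,ds.
\]
Their trajectories $x_j$ tend uniformly to $\bar x$. The error $x_j(T)-\alpha\to0$ lies in the finite-dimensional image of $L^\infty$ under the linear control-to-endpoint map. It can thus be removed by a correction of $u_j$ that tends to $0$ in $L^\infty$. The corrected pairs are admissible and satisfy $\limsup J\le\int g$.

By \eqref{eq:lower}, a solution of $(P)$ would have $x=\bar x$, and so $u=\bar u$, as $B$ is injective. Then $\bar U(s)$ would minimize $U\mapsto f(s,U)-P(s)\cdot U$ for almost every $s$. This contradicts the negative direction of the Hessian near $s_0$.
\end{proof}

So the method converges on every horizon if and only if $(C_n)$ holds for all $n$. In one case these infinitely many conditions reduce to a single one. The proof is the required-supply argument of dissipativity theory \cite{Wil}.

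\begin{theorem}[Exact convexity hypothesis]
\label{thm:kappa}
Assume $(A_1)$ and $(A_2)$, and let $m=1$, $\det A\ne0$ and $\tau_1/\tau_2\notin\N$. The penalty method converges for $l$ on every horizon if and only if there is a constant $\kappa\ge0$ such that
\begin{equation}
\label{eq:kappa}
H_z(\xi,\eta)\ge\kappa(\eta^2-\xi^2)\qquad\text{for all }z,\xi,\eta.
\end{equation}
\end{theorem}

\begin{proof}
If \eqref{eq:kappa} holds, the sum in \eqref{eq:C} is at least $\kappa\xi_n^2\ge0$. Conversely, assume $(C_n)$ for all $n$. Since $A$ is invertible and $r\notin\N$, every finite sequence of points is a chain. Let $\kappa\in[0,\infty)$ be the infimum of the sum in \eqref{eq:C} over all $n$, all chains, and all $(\xi_k)$ with $\xi_0=0$ and $\xi_n=1$. Given $z$, $\xi$ and $\eta\ne0$, multiply a nearly optimal $(\xi_k)$ by $\xi/\eta$, and append $z_{n+1}=z$ and $\xi_{n+1}=1$. In the limit, $\kappa\le\kappa\xi^2/\eta^2+H_z(\xi/\eta,1)$, which is \eqref{eq:kappa}. The case $\eta=0$ follows by continuity.
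\end{proof}

For $N=1$, the hypothesis of \cite{BT} is the case $\kappa=0$. For instance, if $A=B=1$ and $r\notin\N$, the method converges on every horizon for $l=u^2+\gamma\cos p$ exactly when $|\gamma|\le2$. At integer ratios \eqref{eq:kappa} is no longer necessary.

\begin{example}
\label{ex}
Let $N=m=1$, $A=B=1$, and
\[
l=17(u-p)^2+\tfrac12(1+\sin a)u^2+\tfrac1{12}u^4+\sin p,
\]
so that $H_z=34(\eta-\xi)^2+(1+\sin a+u^2)\eta^2-\xi^2\sin p$. At $z=(-\pi/2,\pi/2,0)$ we have $H_z(1,1)=-1$. Thus, for every non-integer $r$, the method fails on long horizons.

For $r=2$ it converges on every horizon. Given a chain, put $a_{-1}=\bar a_1$, $a_0=\bar a_2$, $\xi_{-1}=0$, and
\[
Y^2=\sum(\xi_k-\xi_{k-1})^2,\qquad Z^2=\sum\xi_k^2,\qquad V=\sum|\xi_k^2-\xi_{k-1}^2|\le2YZ.
\]
Since $u_k^2-\sin p_{k+1}\ge-\frac14-\sin a_{k-2}$ for $1\le k<n$, the sum in \eqref{eq:C} is at least
\[
34Y^2+\tfrac34Z^2+\sum_{k=-1}^{n-3}(\xi_k^2-\xi_{k+2}^2)\sin a_k+\sum_{k=n-2}^n\xi_k^2\sin a_k
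\ \ge\ 34Y^2+\tfrac34Z^2-5V\ \ge\ 0.
\]
\end{example}


\section{Undecidability with time delays}
\label{sec:und}

In Example~\ref{ex} the chain remembers the value $a_k$ and returns it in $p_{k+3}$. We now use such a memory to run a computation, arranged so that \eqref{eq:C} fails only if the computation halts.

A two-counter machine has finitely many instructions. Each one either increments a counter, or branches on whether a counter is zero and decrements it if it is not. By Minsky's theorem \cite[Chapter~14]{Min}, there is such a machine for which
\[
\mathcal K=\{i\ge0:\ \text{the machine halts when started with counters }(i,0)\}
\]
is a many-one complete recursively enumerable set. We fix one, and arrange that it empties both counters before halting.

The first lemma encodes the machine in a compact algebraic curve. Its function $\sigma$ measures the distance from the true computation, and shows that one step magnifies errors by at most a fixed factor. The device of keeping a copy of an integer in the fractional part of a number comes from \cite{KPS}.

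\begin{lemma}
\label{lem:curve}
Let $y_0=4+\frac16$ and $y_*=8+\frac16$. There are an even integer $d>4$ and an algorithm that, given $i$, produces a polynomial $E\in\Q[y,y']$, of degree bounded independently of $i$, and an integer $\Gamma\ge2^d$, with the following properties.
\begin{enumerate}
\item[(a)] $E\ge0$, $E\to\infty$ at infinity, and $E(y,y')\ge1$ if $|y|\le1$ or $|y-y_*|\le1$. As a polynomial in $y$, $E$ has degree $d-4$, and its leading coefficient is at least $1$ for every $y'$.
\item[(b)] If $i\in\mathcal K$, there are $y_1,\dots,y_L$ with $y_L=y_*$ and $E(y_{k-1},y_k)=0$ for $1\le k\le L$.
\item[(c)] If $i\notin\mathcal K$, there is $\sigma:\R\to[0,1]$ with $\sigma(y_0)=0$, $\sigma=1$ on $[y_*-1,y_*+1]$, and
\begin{equation}
\label{eq:sigma}
\sigma(y')\le\Gamma\Big(\sigma(y)+\min\big\{E(y,y'),\,|y-y'|^d\big\}\Big)\qquad\text{for all }y,y'.
\end{equation}
\end{enumerate}
\end{lemma}

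\begin{proof}
\emph{Step 1: moves.} A \emph{move} is one of the rational functions $h=f/g$ given by
\[
h(v)=\frac{1-(k+1)v}{k'+1+\big(\gamma-(k+1)(k'+1)\big)v}\qquad\text{or}\qquad h(v)=\frac{v(1-v)}{1},
\]
where $k,k'\in\{0,\dots,6\}$ and $\gamma\ge(k+1)(k'+1)$ is an integer. For $v\ge0$ we have $g(v)\ge1$ and $f(v)\le1-v$. The move is \emph{allowed} at $v\ge0$ if $f(v)\ge0$, and then $v,h(v)\in[0,1]$. In the variable $x=1/v-1$ the two kinds of move are
\[
x\mapsto k'+\frac{\gamma}{x-k}\quad(\text{allowed if and only if }x\ge k),
\qquad\qquad x\mapsto x+1+\frac1x .
\]
The inversion $x\mapsto1/x$ is a move. For any rational $\beta>0$, two consecutive moves give $x\mapsto k'+\beta(x-k)$: the first is $x\mapsto\gamma/(x-k)$, and the second, always allowed, is $x\mapsto k'+\beta\gamma/x$, for a suitable $\gamma$.

\emph{Step 2: the machine as a graph.} Encode the counters $(i_1,i_2)$ by $x=\nu=35\cdot2^{i_1}3^{i_2}$. For $0\le j\le5$ consider the following test:
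\begin{center}
apply $x\mapsto x+1+1/x$; \ subtract $j+1$; \ subtract $6$ any number of times;\\
invert; \ apply $x\mapsto2+(x-2)$.
\end{center}
Before the inversion, $x=\nu'+1/\nu$ for an integer $\nu'\ge0$ congruent to $\nu-j$ modulo $6$. After it, $x=\nu$ if $\nu'=0$, and $x<1$ otherwise. So the test can be completed by allowed moves exactly when $\nu\equiv j\pmod6$, and it then returns $\nu$.

An increment is a multiplication by $2$ or $3$. A branching instruction consists of the six tests in parallel, each followed, where appropriate, by a division by $2$ or $3$. We precede the program by a multiplication by $2^i$. The result is a finite directed graph whose edges carry moves, and in which only one parameter $\gamma$ depends on $i$. Number the vertices $1,2,\dots$ so that $1$ is the start and $2$ is the halting vertex, which has no outgoing edge.

Let $\mathcal R_q\subset[0,1]$ be the set of values $v$ with which vertex $q$ can be reached by allowed moves, starting from vertex $1$ with $v=1/36$, that is, $x=35$. Then $\mathcal R_2=\{1/36\}$ if $i\in\mathcal K$, and $\mathcal R_2=\emptyset$ otherwise. At a reachable value, a move can be forbidden only in a subtraction of $6$ or in the last step of a test. In both cases $x\le k-\frac12$, so $f(v)\le-1/(2k+1)$. Hence
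\begin{equation}
\label{eq:margin}
\text{a move leaving $q$ is allowed at $v\in\mathcal R_q$ as soon as }f(v)>-\tfrac1{13}.
\end{equation}

\emph{Step 3: the curve.} For an edge $e$ from $q$ to $q'$ with move $f/g$, put
\[
E_e(y,y')=v'g(v)-f(v),\qquad v=(y-4q)^2,\quad v'=(y'-4q')^2 .
\]
Let $E=\prod_eE_e^2$ and $d=\deg_yE+4$. We have $E_e\ge v+v'-1$, the leading coefficient of $E_e$ in $y$ is at least $1$, and $q\notin\{0,2\}$. This gives (a). For (b), follow a halting run through vertices $q_k$ with values $v_k$, and take $y_k=4q_k+\sqrt{v_k}$.

\emph{Step 4: the function $\sigma$.} Let $\Lambda\ge1$ be an integer Lipschitz constant on $[0,2]$ for all $f$ and $h$ in the graph, and put $\Gamma=(26\Lambda)^d$. Suppose that $i\notin\mathcal K$, and define
\[
S(y)=\min_q\,\min\big\{1,\dist\big((y-4q)^2,\mathcal R_q\big)\big\},\qquad\dist(\cdot,\emptyset)=\infty .
\]
The term with index $q$ equals $1$ when $|y-4q|\ge\sqrt2$. So $S$ is $3$-Lipschitz, $S(y_0)=0$, and $S=1$ on $[y_*-1,y_*+1]$. We claim that for each edge $e$, with $\varepsilon=\min\{1,|E_e(y,y')|\}$,
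\begin{equation}
\label{eq:S}
S(y')\le13\Lambda\,(S(y)+\varepsilon).
\end{equation}
We may assume that $S(y)+\varepsilon<1/(13\Lambda)$. Then $v\le1+\varepsilon\le2$, and therefore $S(y)=\dist(v,\mathcal R_q)$. Take any $\hat v\in\mathcal R_q$ with $|v-\hat v|+\varepsilon<1/(13\Lambda)$. Since $f(v)\ge-\varepsilon$, we get $f(\hat v)>-1/13$, so $h(\hat v)\in\mathcal R_{q'}$ by \eqref{eq:margin}. Hence
\[
S(y')\le|v'-h(\hat v)|\le\varepsilon+\Lambda|v-\hat v|,
\]
and the infimum over $\hat v$ gives \eqref{eq:S}. As $d$ is at least twice the number of edges, the edge with the smallest $\varepsilon$ has $\varepsilon^d\le E(y,y')$. Thus \eqref{eq:S} and the Lipschitz bound show that $\sigma=S^d$ satisfies \eqref{eq:sigma}.
\end{proof}

Next we prescribe a Hessian along the curve. In the following two statements $z=(a,p,u)\in\R^3$, and for a polynomial $\ell(z)$ we write
\[
H^\ell_z(\xi,\eta)=\ell_{pp}\xi^2+2\ell_{pu}\xi\eta+\ell_{uu}\eta^2 .
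\]
One should think of $p$ as the value that a step reads, of $a$ as the value that it writes, and of $u$ as an error. There are two special points, a \emph{gain} point $z_G=(y_0,y_*,0)$ and a \emph{reset} point $z_R=(y_0,0,0)$. Given binary quadratic forms $Q_0$, $Q_G$, $Q_R$, put
\[
(Q_z,\delta(z))=
\begin{cases}
(Q_G,\ |z-z_G|^d)&\text{if }|z-z_G|<\frac12,\\
(Q_R,\ |z-z_R|^d)&\text{if }|z-z_R|<\frac12,\\
(Q_0,\ E(p,a)+u^d)&\text{otherwise.}
\end{cases}
\]
By Lemma~\ref{lem:curve}(a), $E(p,a)\ge1$ in the two balls.

\begin{lemma}
\label{lem:real}
From $i$ and rational forms $Q_0,Q_G,Q_R$ one can compute $\ell\in\Q[a,p,u]$, of degree bounded by an absolute constant, such that $\ell\ge u^2$ and
\begin{equation}
\label{eq:real}
H^\ell_z\ge Q_z+2\delta(z)(\xi^2+\eta^2)\ \text{ for all }z,\qquad
H^\ell_z=Q_z\ \text{ if }\delta(z)=0 .
\end{equation}
\end{lemma}

\begin{proof}
For a given $\ell$, the requirements are first-order statements about real numbers, hence decidable by Tarski's theorem \cite{Tar}. It is therefore enough to prove existence, since $\ell$ can then be found by enumeration. Below, $c$ denotes various positive constants.

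Let $\ell_0=\frac12Q_0(p,u)+E(p,a)^3\chi(z)$. Since $E\ne0$ at the two special points, Hermite interpolation gives a rational polynomial $\chi$, of degree bounded in terms of $d$, such that
\[
\ell_0-\tfrac12Q_G(p,u)=O(|z-z_G|^{d+2})\ \text{ near }z_G,\qquad
\ell_0-\tfrac12Q_R(p,u)=O(|z-z_R|^{d+2})\ \text{ near }z_R .
\]
The second derivatives of $E^3\chi$ are divisible by $E$. So, for some $K_0$ and an integer $k$ that depends only on the degrees,
\begin{equation}
\label{eq:l0}
|H^{\ell_0}_z-Q_z|\le K_0\,\delta(z)(1+|z|^2)^k(\xi^2+\eta^2)\qquad\text{for all }z .
\end{equation}

We dominate this error by a polynomial that is convex in $(p,u)$. Put
\[
\tilde E(p,a)=E(p,a)\,\big(p^2+(a-y_0)^2\big)\big((p-y_*)^2+(a-y_0)^2\big).
\]
It has degree $d$ in $p$, with leading coefficient at least $1$. We have $\tilde E+u^d\ge c\,\delta$. In each ball this holds because two of the three factors of $\tilde E$ are at least $1$. Outside the balls, either $(p,a)$ is at distance at least $\frac14$ from $(0,y_0)$ and $(y_*,y_0)$, and then $\tilde E\ge cE$, or else $E$ is bounded and $|u|\ge\frac14$.

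Let $\Psi(p,a)$ be a rational polynomial with $\Psi_{pp}=\tilde E(p,a)(1+a^2+p^2)^k$, and let $W(z)=\int_0^1\Psi(p+tu,a)\,dt$. Then $W$ is a rational polynomial, and
\[
H^W_z=\int_0^1\tilde E(p+tu,a)\,\big(1+a^2+(p+tu)^2\big)^k\,(\xi+t\eta)^2\,dt .
\]
This vanishes where $\delta=0$. For a polynomial $P(t)$, let $\|P\|$ be the sum of the absolute values of its coefficients. In bounded degree this norm is equivalent to that of $L^1(0,1)$, and $\|P_1P_2\|\ge c\|P_1\|\|P_2\|$ by compactness of the unit sphere. The integrand above is nonnegative. Keeping the constant and leading coefficients of each factor, we obtain
\[
H^W_z\ge c\,\big(\tilde E(p,a)+u^d\big)(1+|z|^2)^k(\xi^2+\eta^2).
\]
By \eqref{eq:l0}, $\ell_1=\ell_0+KW$ satisfies \eqref{eq:real} for a large integer $K$.

Finally, $\delta\to\infty$ at infinity, so $H^{\ell_1}_z\ge4(\xi^2+\eta^2)$ outside a bounded set. With $v=(p,u)$, Taylor's formula gives, for some integer $K_1$,
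\[
\ell_1(a,v)\ge\ell_1(a,0)-|\nabla_v\ell_1(a,0)|\,|v|+2|v|^2-K_1|v| .
\]
Then $\ell=\ell_1-\ell_1(a,0)+|\nabla_v\ell_1(a,0)|^2+K_1^2$ satisfies $\ell\ge|v|^2$ and $H^\ell=H^{\ell_1}$.
\end{proof}

For an integer $M\ge1$, we call $z_1,\dots,z_n\in\R^3$ an \emph{$M$-chain} if $p_k=u_{k-1}+a_{k-M}$ for all $k>M$. The first $M$ values read are arbitrary, so a chain can begin by falsely reporting that the machine has halted. The reset point will supply exactly enough convexity to pay for these false reports.

\begin{proposition}
\label{prop:scalar}
From $i$ and $M$ one can compute $\ell\in\Q[a,p,u]$, with $\ell\ge u^2$ and of degree bounded by an absolute constant, such that $H^\ell$ satisfies \eqref{eq:C} on all $M$-chains if and only if $i\notin\mathcal K$.
\end{proposition}

\begin{proof}
Put $\mu=\Gamma^2$, $\psi(\zeta)=\zeta/(1+\zeta)$ and $\zeta_R=\frac12\sum_{j=1}^{M-1}\mu^{-j}$. For $\varepsilon\in\{0,\frac12\}$ let
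\[
Q_\varepsilon(\xi,\eta)=\eta^2-\xi^2+\frac{(\Gamma\xi-\eta)^2}{\mu-1+\varepsilon}.
\]
Take $\ell$ from Lemma~\ref{lem:real} with this $Q_0$, with $Q_G=Q_{1/2}$, and with $Q_R=\psi(\zeta_R)\eta^2$. For $\zeta\ge0$,
\begin{equation}
\label{eq:ric}
\min_\xi\big(\psi(\zeta)\xi^2+Q_\varepsilon(\xi,\eta)\big)=\psi(\mu\zeta-\varepsilon)\,\eta^2 .
\end{equation}
Indeed, the positive numbers $b_1=\mu-1+\varepsilon$ and $b_2=1+\mu\zeta-\varepsilon$ have sum $\mu(1+\zeta)$, so
\[
\psi(\zeta)\xi^2+Q_\varepsilon(\xi,\eta)-\psi(\mu\zeta-\varepsilon)\eta^2
=\frac{(\Gamma\xi-\eta)^2}{b_1}+\frac{\eta^2}{b_2}-\frac{(\Gamma\xi)^2}{b_1+b_2}.
\]
This is nonnegative by the Cauchy--Schwarz inequality, and zero when $(\Gamma\xi-\eta)/b_1=\eta/b_2$.

\emph{Suppose that $i\in\mathcal K$.} Take $z_R$, then $M-1$ copies of $z_G$, then $M$ copies of $(y_k,y_{k-1},0)$ for each $k=1,\dots,L$ in turn, and finally $z_G$. This is an $M$-chain on which $\delta=0$. By \eqref{eq:real} and \eqref{eq:ric}, the minimum of the sum of the first $k$ terms of \eqref{eq:C}, for a given $\xi_k$, has the form $\psi(\zeta)\xi_k^2$. After the first point $\zeta=\zeta_R$. The next $M-1$ points each apply $\zeta\mapsto\mu\zeta-\frac12$, which leads to $\zeta=0$. The points of the curve keep $\zeta=0$, and the last point gives $\zeta=-\frac12$. As $\psi(-\frac12)=-1$, inequality \eqref{eq:C} fails.

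\emph{Suppose that $i\notin\mathcal K$}, and take any $M$-chain. Put $s_k=\sigma(a_k)$ for $k\ge1$, $s_k=1$ for $k\le0$, and $u_0=0$. Define
\[
\zeta_k=\frac12\Big(\sum_{j=1}^M\mu^{-j}s_{k+j-M}+u_k^d\Big)\ge0,\qquad
\beta_k=s_{k-M}+\mu u_{k-1}^d .
\]
Then
\begin{equation}
\label{eq:rec}
2(\zeta_k-\mu\zeta_{k-1})=\mu^{-M}s_k+u_k^d-\beta_k .
\end{equation}
We also have
\begin{equation}
\label{eq:beta}
\sigma(p_k)\le\Gamma\beta_k,\qquad\text{and}\qquad\beta_k\ge1\ \text{ if }|p_k-y_*|\le\tfrac12 .
\end{equation}
For $k\le M$ both claims are clear, since $s_{k-M}=1$. For $k>M$ the first follows from \eqref{eq:sigma} and $p_k-a_{k-M}=u_{k-1}$. For the second, either $|u_{k-1}|\le\frac12$, so that $|a_{k-M}-y_*|\le1$ and $s_{k-M}=1$, or else $\mu u_{k-1}^d\ge\mu2^{-d}\ge1$.

We show that $\zeta_k\le\zeta'+\frac12\delta(z_k)$, where $\zeta'$ depends on the position of $z_k$.
\begin{itemize}
\item Outside the two balls, let $\zeta'=\mu\zeta_{k-1}$. By \eqref{eq:sigma} and \eqref{eq:beta}, $s_k\le\Gamma^2\beta_k+\Gamma E(p_k,a_k)$. Then \eqref{eq:rec} gives $2(\zeta_k-\zeta')\le E(p_k,a_k)+u_k^d=\delta(z_k)$.
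\item In the ball about $z_G$, let $\zeta'=\mu\zeta_{k-1}-\frac12$. Here $\beta_k\ge1$, and $s_k\le\Gamma|a_k-y_0|^d$ by \eqref{eq:sigma}. Then \eqref{eq:rec} gives $2(\zeta_k-\zeta')\le|a_k-y_0|^d+u_k^d\le\delta(z_k)$.
\item In the ball about $z_R$, let $\zeta'=\zeta_R$. Since $\sigma\le1$, we have $2(\zeta_k-\zeta')\le\mu^{-M}s_k+u_k^d\le|a_k-y_0|^d+u_k^d\le\delta(z_k)$.
\end{itemize}
On $[-\frac12,\infty)$ the function $\psi$ is increasing and $4$-Lipschitz. We use \eqref{eq:real}, together with \eqref{eq:ric} in the first two cases and $\psi(\zeta_{k-1})\ge0$ in the third, to get
\[
\psi(\zeta_{k-1})\xi_{k-1}^2+H^\ell_{z_k}(\xi_{k-1},\xi_k)\ge\big(\psi(\zeta')+2\delta(z_k)\big)\xi_k^2\ge\psi(\zeta_k)\xi_k^2 .
\]
Summing over $k$ shows that the sum in \eqref{eq:C} is at least $\psi(\zeta_n)\xi_n^2\ge0$.
\end{proof}

With two or more controls the chain needs no memory, because the direction of the variation $\xi_k$ can carry the computation.

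\begin{proposition}
\label{prop:vector}
Assume $(A_1)$, with $B$ rational, $m\ge2$, $\det A\ne0$ and $r\notin\N$. From $i$ one can compute a rational polynomial cost $l$, of degree bounded by an absolute constant, that satisfies $(C_n)$ for all $n$ if and only if $i\notin\mathcal K$.
\end{proposition}

\begin{proof}
Every finite sequence of points is a chain, and $N\ge m\ge2$. For $\xi=(\xi^{(1)},\dots,\xi^{(m)})$ write $\omega(\xi)=\xi^{(1)}$ and $\omega_y(\xi)=\xi^{(2)}-y\xi^{(1)}$. With $\mu=\Gamma^2$, define
\begin{align*}
Q'_{y,y'}(\xi,\eta)&=\mu\Big(\omega_y(\xi)^2+\omega_{y'}(\eta)^2+\big(\mu\omega(\eta)-\omega(\xi)\big)^2+E(y,y')\,\omega(\eta)^2\Big),\\
Q''(\xi,\eta)&=\Gamma\,\omega_{y_0}(\eta)^2+\omega_{y_*}(\xi)^2-\Gamma^{-1}\omega(\xi)^2 .
\end{align*}
Choose an integer $K$ with $|Q''|\le K(|\xi|^2+|\eta|^2)$. Put $\vartheta=E(y,y')/E(0,0)$, $\chi=\vartheta(2-\vartheta)$, and
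\[
Q_{y,y'}=(1-\chi)Q'_{y,y'}+\chi Q''+K\vartheta(1-\vartheta)^2(|\xi|^2+|\eta|^2).
\]
Then $Q_{y,y'}=Q'_{y,y'}$ where $E=0$, and $Q_{0,0}=Q''$. Moreover
\begin{equation}
\label{eq:min}
Q_{y,y'}\ge\min\{Q'_{y,y'},Q''\}\ge-|\xi|^2 .
\end{equation}
Indeed, if $\vartheta\le2$ then $0\le\chi\le1$. If $\vartheta>2$ then $0<-\chi\le\vartheta(1-\vartheta)^2$, so $Q_{y,y'}\ge Q'_{y,y'}$.

Let $B^+$ be a rational left inverse of $B$, and set
\[
l(a,p,u)=\tfrac12Q_{a^{(1)},a^{(2)}}(B^+p,u)+\big(|B^+p|^2+|u|^2\big)^2 .
\]
By \eqref{eq:min}, $l\ge|u|^2-1$. Also $H_z\ge Q_{a^{(1)},a^{(2)}}$, with equality when $p=0$ and $u=0$.

Suppose that $i\in\mathcal K$. Take the chain of length $L+2$ with $p_k=0$ and $u_k=0$, along which $(a^{(1)},a^{(2)})$ runs through $(0,0),(y_0,y_1),\dots,(y_{L-1},y_L),(0,0)$. Take $\xi_{k+1}=\mu^{-k}(1,y_k,0,\dots,0)$ for $0\le k\le L$, and $\xi_0=\xi_{L+2}=0$. All terms in \eqref{eq:C} vanish except the last, which is $-\mu^{-2L}/\Gamma<0$.

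Suppose that $i\notin\mathcal K$. Let $\Sigma(\xi)=\omega(\xi)^2\sigma(\xi^{(2)}/\xi^{(1)})$, with $\Sigma(\xi)=0$ if $\xi^{(1)}=0$. Since $\sigma\le1$, inequality \eqref{eq:sigma} gives $\sigma(y')\le\Gamma(\sigma(y)+(y-y')^2)$. So, for every $y$,
\begin{equation}
\label{eq:Sigma}
\Sigma(\xi)\le\Gamma\big(\sigma(y)\omega(\xi)^2+\omega_y(\xi)^2\big),\qquad
\sigma(y)\omega(\xi)^2\le\Gamma\big(\Sigma(\xi)+\omega_y(\xi)^2\big).
\end{equation}
The first inequality with $y=y_0$ and the second with $y=y_*$ give $Q''(\xi,\eta)\ge\Sigma(\eta)-\Sigma(\xi)$. Next, \eqref{eq:Sigma} and \eqref{eq:sigma} give
\[
\Sigma(\eta)\le\mu\,\sigma(y)\omega(\eta)^2+\mu E(y,y')\omega(\eta)^2+\Gamma\omega_{y'}(\eta)^2 .
\]
With $\Delta=\mu\omega(\eta)-\omega(\xi)$, and since $2\Gamma\le\mu$, the first term on the right satisfies
\[
\mu\,\sigma(y)\omega(\eta)^2\le\frac2\mu\big(\sigma(y)\omega(\xi)^2+\Delta^2\big)\le\Sigma(\xi)+\omega_y(\xi)^2+\Delta^2 .
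\]
Hence $Q'_{y,y'}(\xi,\eta)\ge\Sigma(\eta)-\Sigma(\xi)$ as well. By \eqref{eq:min}, $H_z(\xi,\eta)\ge\Sigma(\eta)-\Sigma(\xi)$ for all $z$, and the sum in \eqref{eq:C} is at least $\Sigma(\xi_n)\ge0$.
\end{proof}

The two constructions cover every case left out by Theorem~\ref{thm:kappa}. Recall that a set is $\Pi^0_1$-complete if its complement is a many-one complete recursively enumerable set. Such a set is neither decidable nor recursively enumerable.

\begin{theorem}[Classification theorem]
\label{thm:main}
Fix delays $0<\tau_2<\tau_1$ and rational matrices $A$, $B$ satisfying $(A_1)$. Let $\mathcal G$ be the set of rational polynomials $l$ satisfying $(A_2)$ for which the penalty method converges, in the sense of Definition~\ref{def:conv}, on every horizon $T>\tau_1$. Then $\mathcal G$ is decidable if and only if
\begin{equation}
\label{eq:good}
m=1,\qquad\det A\ne0,\qquad\tau_1/\tau_2\notin\N .
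\end{equation}
If \eqref{eq:good} fails, then $\mathcal G$ is $\Pi^0_1$-complete, and so is the set of its elements of degree at most $D$, where $D$ is an absolute constant.
\end{theorem}

\begin{proof}
For a rational polynomial $l$, each of $(A_2)$, $(C_n)$ and the existence of $\kappa\ge0$ in \eqref{eq:kappa} is a first-order statement about real numbers, and is decidable \cite{Tar}. Under \eqref{eq:good}, $\mathcal G$ is thus decidable by Theorem~\ref{thm:kappa}. In all cases its complement is recursively enumerable, by Proposition~\ref{prop:equiv}.

Suppose that \eqref{eq:good} fails. It remains to compute from $i$ a cost $l$ of bounded degree that satisfies every $(C_n)$ exactly when $i\notin\mathcal K$. If $\det A\ne0$ and $r\notin\N$, then $m\ge2$, and Proposition~\ref{prop:vector} does this. In each of the other two cases we give a rational linear map $z\mapsto\tilde z=(\tilde a,\tilde p,\tilde u)\in\R^3$ that sends the set of chains onto the set of $M$-chains.

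\emph{Case $\det A=0$.} Take a rational $e\ne0$ with $A^*e=0$. By $(A_1)$, $b=B^*e\ne0$. Put
\[
\tilde z=(a^{(1)},\ e\cdot p,\ b\cdot u-a^{(1)}),\qquad M=1 .
\]
On a chain, $\tilde p_k=b\cdot u_{k-1}=\tilde u_{k-1}+\tilde a_{k-1}$ for $k>1$. Conversely, given a $1$-chain, choose $a_k$ and $u_k$ with the required $\tilde a_k$ and $\tilde u_k$, and choose $u_0$ with $b\cdot u_0=\tilde p_1$. Then define $p_k$ by \eqref{eq:chain}, with the unconstrained $\bar a_k$ equal to $0$.

\emph{Case $\det A\ne0$ and $r\in\N$.} Take a rational $e$ with $b=B^*e\ne0$. Then $A^*e\ne0$. Put
\[
\tilde z=(e\cdot Aa,\ e\cdot p,\ b\cdot u),\qquad M=r+1 .
\]
By \eqref{eq:chain}, $\tilde p_k=\tilde u_{k-1}+\tilde a_{k-M}$ for $k>M$. Conversely, given an $M$-chain, choose $a_k$ and $u_k$ as before, and $u_0=0$. The unconstrained vectors $\bar a_0,\dots,\bar a_r$ can be chosen to give the required $\tilde p_k$ for $k\le M$.

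In both cases let $\Pi$ be the orthogonal projection of $\R^m$ onto $b^\perp$, take $\ell$ from Proposition~\ref{prop:scalar}, and set
\[
l(z)=\ell(\tilde z)+\tilde a^2+|\Pi u|^2 .
\]
Then $l\ge\frac12(b\cdot u)^2+|\Pi u|^2$, so $(A_2)$ holds. Moreover
\[
H_z(\xi,\eta)=H^\ell_{\tilde z}(b\cdot\xi,b\cdot\eta)+2|\Pi\eta|^2 .
\]
The last term is nonnegative, and it vanishes for variations parallel to $b$. So $l$ satisfies every $(C_n)$ if and only if $H^\ell$ satisfies \eqref{eq:C} on all $M$-chains, that is, if and only if $i\notin\mathcal K$.
\end{proof}

\begin{corollary}[No computable bound on the first bad horizon]
\label{cor}
In the setting of Theorem~\ref{thm:main}, suppose that \eqref{eq:good} fails. Let $\beta$ be any computable function from rational polynomials to $\N$. There is a rational polynomial cost $l$ of degree at most $D$ such that the penalty method converges on every horizon $T$ with $\tau_1<T\le\beta(l)\tau_2$, while on every sufficiently long horizon some problem $(P)$ has a finite value and no solution.
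\end{corollary}

\begin{proof}
Otherwise, by Proposition~\ref{prop:equiv}, every rational polynomial cost of degree at most $D$ that satisfies $(C_{\beta(l)+1})$ would belong to $\mathcal G$. That condition is also necessary, and it is decidable. This contradicts Theorem~\ref{thm:main}.
\end{proof}


\section{Conclusion}
\label{sec:conc}

Under $(A_1)$ and $(A_2)$, the convexity hypothesis of \cite{BT} can be weakened to $(C_n)$ on a given horizon, and no further. If the hypothesis is to be independent of the horizon, as it is in \cite{BT}, the answer depends on the system. With one control, an invertible $A$ and a non-integer ratio of delays, the delayed state hides the previous control from the cost, and only one number $\kappa$ passes from each step to the next. In all other cases, for rational $A$ and $B$, enough information passes to simulate a universal machine. Every sufficient condition that can be verified by an algorithm then misses some polynomial cost for which the method converges. This contrasts with the problem without delays, where testing convexity is hard \cite{AOPT} but always possible. Example~\ref{ex} also shows that rounding the ratio of two delays to an integer can change whether optimal controls exist.

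The undecidability concerns all horizons and all data together; we make no claim about deciding whether one given problem has a solution. The state cost $w_0$ used to destroy existence is Lipschitz but not differentiable, and we do not know whether smooth ones suffice. The formulation by lower semicontinuity, in Proposition~\ref{prop:equiv}(c), involves no added terms. We have not tried to minimize the degree $D$.


\begin{thebibliography}{99}

\bibitem{AOPT}
A. A. Ahmadi, A. Olshevsky, P. A. Parrilo and J. N. Tsitsiklis,
NP-hardness of deciding convexity of quartic polynomials and related problems,
Math. Program. 137 (2013), 453--476.

\bibitem{Bal}
A. V. Balakrishnan,
On a new computing technique in optimal control,
SIAM J. Control 6 (1968), 149--173.

\bibitem{BM}
J. M. Ball and F. Murat,
$W^{1,p}$-quasiconvexity and variational problems for multiple integrals,
J. Funct. Anal. 58 (1984), 225--253.

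\bibitem{BT}
M. Benharrat and D. F. M. Torres,
Optimal control with time-delays via the penalty method,
Math. Probl. Eng. 2014, Article ID 250419; arXiv:1407.5168.

\bibitem{BTs}
V. D. Blondel and J. N. Tsitsiklis,
The boundedness of all products of a pair of matrices is undecidable,
Systems Control Lett. 41 (2000), 135--140.

\bibitem{DS}
M. E. Drakhlin and E. Stepanov,
On weak lower semi-continuity for a class of functionals with deviating argument,
Nonlinear Anal. 28 (1997), 2005--2015.

\bibitem{GT}
A. Griewank and Ph. L. Toint,
On the existence of convex decompositions of partially separable functions,
Math. Programming 28 (1984), 25--49.

\bibitem{KPS}
O. Kurganskyy, I. Potapov and F. Sancho-Caparrini,
Reachability problems in low-dimensional iterative maps,
Internat. J. Found. Comput. Sci. 19 (2008), 935--951.

\bibitem{Min}
M. L. Minsky,
\emph{Computation: Finite and Infinite Machines},
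Prentice-Hall, 1967.

\bibitem{Mul}
S. M\"uller,
Variational models for microstructure and phase transitions,
in Lecture Notes in Math. 1713, Springer, 1999, 85--210.

\bibitem{RV}
J. F. Rosenblueth and R. B. Vinter,
Relaxation procedures for time delay systems,
J. Math. Anal. Appl. 162 (1991), 542--563.

\bibitem{Tar}
A. Tarski,
\emph{A Decision Method for Elementary Algebra and Geometry},
2nd ed., University of California Press, 1951.

\bibitem{Wil}
J. C. Willems,
Dissipative dynamical systems. Part I: General theory,
Arch. Rational Mech. Anal. 45 (1972), 321--351.

\end{thebibliography}

\end{document}
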